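# The Log-Det Heuristic Recovers Low-Rank Matrices Within One Percent of the Information Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovery of an $n\times n$ positive semidefinite matrix of rank $r$ from $m$ Gaussian linear measurements. As $r/n\to0$, every method needs about $rn$ measurements, and trace minimization needs about $3rn$. The log-det heuristic of Fazel, Hindi and Boyd solves a sequence of reweighted trace problems. Experiments show that it needs fewer measurements than trace minimization, but a global guarantee of this gain has been lacking. We prove that, with a geometrically decreasing smoothing parameter, the heuristic recovers any given matrix exactly, with high probability, when $1.01\,rn\le m\le c_0n^2$. It needs no knowledge of the rank and uses the same measurements at every step. The number of steps is polynomial in $n$ and logarithmic in the condition number. The proof shows that nearly stationary points of low objective value behave like outputs of a Gaussian denoiser. Its main tool is a second-moment bound on a Kac–Rice determinant.

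**Index Terms.** Low-rank recovery, log-det heuristic, non-convex penalty, reweighted trace minimization, Kac–Rice method.

## I. Introduction

Many learning problems ask for a low-rank matrix $X\succeq0$ that fits given linear measurements. The matrices of rank $r$ form a manifold of dimension $rn-r(r-1)/2$, so fewer measurements than this cannot identify a generic one. The standard convex method minimizes the trace [2]. With Gaussian measurements and $r=o(n)$, it needs asymptotically three times that number [3]–[5].

Fazel, Hindi and Boyd [1] proposed to minimize $\log\det(Z+\epsilon I)$ instead, by repeated linearization. This objective is concave, and the weights at each step depend on the measurements. The usual convex analysis therefore does not say where the iteration ends.

This paper asks how much of the factor of three the heuristic removes. We show that it removes almost all of it.

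### A. Related Work

Convergence of the heuristic toward stationary points is studied in [6]. Reweighted least squares variants have global guarantees for the convex objective [7], [8], and local guarantees for non-convex ones [9], [10]. The experiments in [9], [10] succeed close to the dimension count. We know of no earlier global guarantee for the log-det heuristic below the threshold of trace minimization.

For diagonal matrices the heuristic becomes reweighted $\ell_1$ minimization. Candès, Wakin and Boyd [11] asked for results that quantify its gain. A strict gain for a two-step variant is proved in [12], and the log-sum penalty with adaptive smoothing is studied in [13]. The exact analysis of reweighting in [14] draws fresh data at each step.

Factorized least squares has guarantees under restricted isometry conditions [15], which give the order $rn$ but not a constant near one. Message passing approaches the dimension count in the asymptotic analyses of [16], and of [17] under a known prior. These are different algorithms.

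We use several existing ideas. Counting stationary points by the Kac–Rice method follows [18]–[20]. The stability condition that controls our determinant is a form of the replicon condition, used for global minimizers in [21]. Offsetting a concave penalty by quadratic curvature is central to [22], and continuation goes back to [23]. The link between recovery and denoising is from [4].

### B. Our Contributions

Theorem 1 gives exact recovery from $1.01\,rn$ measurements. It rests on Theorem 2, which finds a region that the iteration cannot leave and in which every nearly stationary point is nearly optimal. The determinant bound in Lemma 4 does not depend on the particular penalty.

### C. Outline

Sec. II gives the model, Sec. III the objective and Sec. IV the algorithm. The results are stated in Sec. V and proved in Appendices A–D.

### D. Notation

The space $\mathbb S$ of symmetric $n\times n$ matrices has dimension $N=n(n+1)/2$. It carries the trace inner product and the Frobenius norm $\|\cdot\|$. Eigenvalues are listed in decreasing order, and scalar functions act on matrices through their eigenvalues. The semicircle law on $[-2,2]$ is denoted by $\mathrm{sc}$.

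The letters $c,C$ denote positive constants, absolute unless stated otherwise. A term $o(1)$ tends to zero as $m/n^2\to0$, uniformly in $X$, with the other constants fixed. The abbreviation w.h.p. means with probability at least $1-Ce^{-cm}$.

## II. System Model

Fix a nonzero $X\succeq0$ with eigenvalues $\sigma_i$ and smallest positive eigenvalue $\sigma_{\min}$. We observe $\langle A_k,X\rangle$ for $k\le m$, where the $A_k$ are independent standard Gaussian vectors in $\mathbb S$. Their common null space $K$ is a uniformly random subspace of codimension $m$. Let $\Pi$ be the orthogonal projection onto $K$. A matrix $Z$ is *feasible* if $Z\succeq0$ and $Z-X\in K$.

We assume, for a small absolute constant $c_0$, that
$$1.01\,n\operatorname{rank}(X)\le m\le c_0n^2. \tag{1}$$
From now on put
$$r=\lfloor m/(1.01n)\rfloor,\qquad M=2m/n.$$
Then $\operatorname{rank}(X)\le r$ and $2.02r\le M\le4.04r$. For $Z\succeq0$ with eigenvalues $z_i$, write
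$$H=Z-X,\qquad \tau(Z)=\|H\|/\sqrt M,\qquad T(Z)=\sum_{i>r}z_i .$$
We often use the Hoffman–Wielandt inequality $\|z-\sigma\|\le\|H\|$.

## III. Log-Det Objective

Dividing $X$ and $Z$ by $\epsilon$ reduces the objective to
$$F(Z)=\log\det(I+Z),\qquad \nabla F(Z)=w(Z),\qquad w(z)=\frac1{1+z}.$$
We also write $F(z)=\sum_i\log(1+z_i)$. On the positive semidefinite cone, $\nabla F$ is 1-Lipschitz and
$$-\tfrac12\|Z'-Z\|^2\le F(Z')-F(Z)-\langle\nabla F(Z),Z'-Z\rangle\le0. \tag{2}$$
If $\tau(Z)\le1/2$ and $F(Z)\le F(X)+r$, then $z\le\log(1+z)+z^2/2$ gives
$$T(Z)\le r+\sqrt r\|H\|+\|H\|^2/2\le3r. \tag{3}$$

For $0<\theta\le1$, let $p_\theta(y)=0$ if $y\le\theta$. Otherwise let $p_\theta(y)$ be the positive solution of $z+\theta w(z)=y$. For $\theta<1$, the function
$$Z\mapsto F(Z)+\|Z-Y\|^2/(2\theta) \tag{4}$$
is $(1/\theta-1)$-strongly convex on the cone, and its minimizer is $p_\theta(Y)$. The function $p_\theta(y)$ is nonincreasing in $\theta$, and both of its partial derivatives are at most $1/(1-\theta)$ in size. For $y>\theta$,
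$$y-\theta\le p_\theta(y)\le\sqrt{y^2-\theta^2}. \tag{5}$$
The upper bound holds because $y^2-z^2=2\theta(1-w)+\theta^2w^2\ge\theta^2$.

## IV. Optimization

**Algorithm 1 (Log-det heuristic with continuation).** The inputs are $\epsilon_0>0$, $q\in(0,1)$ and the tolerance $\gamma=n^{-130}$.

1. Let $Z$ be a feasible matrix of minimum trace. Set $\epsilon=\epsilon_0$.
2. Let $Z^+$ minimize $\operatorname{tr}((Z+\epsilon I)^{-1}Z')$ over feasible $Z'$.
3. Compute $\Delta=\operatorname{tr}((Z+\epsilon I)^{-1}(Z-Z^+))$ and replace $Z$ by $Z^+$.
4. If $\Delta\le\gamma$, replace $\epsilon$ by $q\epsilon$. Return to step 2.

Step 2 is the semidefinite program of [1]. Ties may be broken arbitrarily. A *stage* consists of the steps that share one value of $\epsilon$.

After rescaling to $\epsilon=1$, the quantity in step 3 is the stationarity gap
$$\Delta(Z)=\max_{Z'\text{ feasible}}\langle\nabla F(Z),Z-Z'\rangle .$$
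By (2), $F(Z^+)\le F(Z)-\Delta(Z)$, and $F\le F(Z)$ on the whole segment from $Z$ to $Z^+$.

## V. Theoretical Analysis

### A. Exact Recovery

**Theorem 1 (Exact Recovery).** There are absolute constants $c_0,c,C>0$, $C_0\ge3$ and $q\in(0,1)$ with the following property. Assume (1), let $\epsilon_0\ge C_0\|X\|_{\rm op}$, and put $L=\log(\epsilon_0/\sigma_{\min})$. With probability at least $1-CLe^{-cm}$, Algorithm 1 reaches $X$ within $CL$ stages and stays there. Each stage solves at most $n^{131}$ semidefinite programs.

*Remark 1.* By the dimension count, no method can replace $1.01$ by a constant below $1$ as $r/n\to0$. We do not claim that $1.01$ is the exact threshold of the heuristic. The other constants and the exponents have not been optimized and are far from practical.

### B. Landscape at One Scale

Take $\epsilon=1$. Define
$$\mu(\sigma,\tau)=\begin{cases}\sigma+\tau^2/\sigma,&\sigma>\tau,\\ 2\tau,&\sigma\le\tau,\end{cases}\qquad 
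\Psi(z,\tau)=\sum_{i=1}^n\big(z_i^2-2z_i\mu(\sigma_i,\tau)+\sigma_i^2\big).$$
Here $\mu$ is the usual eigenvalue location for a spiked Wigner matrix [24]. For $0<\tau\le1/2$, put
$$e(\tau)=\min_{z\in\mathbb R_+^n}\Big\{F(z)+\frac{\Psi(z,\tau)+M\tau^2}{4\tau}\Big\}. \tag{6}$$
The minimizer is $z_i^\tau=p_{2\tau}(\mu(\sigma_i,\tau))$. Set $e(0)=F(X)$ and $e_*=\min_{[0,1/2]}e$. The proof of the next lemma is in Appendix A.

**Lemma 1 (Convexity in the Error Radius).**

(i) The function $e$ is convex, and $e'(0)=M/4-\sum_{\sigma_i>0}\big(\tfrac12+w(\sigma_i)^2\big)\ge-r$.

(ii) On $[0.499,0.5]$ we have $e'\ge0.00075\,r$.

(iii) We have $0\le\sigma_i-z_i^\tau\le2\tau$ and $0.005\,\tau r\le e(\tau)-F(z^\tau)\le3\tau r$.

(iv) The value $e(\tau)$ is nondecreasing in each $\sigma_i$.

**Theorem 2 (Landscape).** There is an absolute constant $\delta_1\in(0,10^{-8})$ such that, under (1), the following holds w.h.p. Let
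$$\mathcal U=\{Z\text{ feasible}:\ \tau(Z)\le0.4994,\ F(Z)\le e_*+\delta_1r\}.$$

(i) If $Z\in\mathcal U$ and $\tau(Z)\ge\delta_1$, then $e(\tau(Z))\le e_*+2\delta_1r$.

(ii) If $Z\in\mathcal U$ and $\Delta(Z)\le\gamma$, then $F(Z)\le e_*+\delta_1r/2$.

Both theorems are proved in Appendix D.

*Remark 2.* Part (i) and Lemma 1(ii) form a barrier that keeps the iterates in $\mathcal U$. Part (ii) creates the slack needed to decrease $\epsilon$. The inequality that drives part (ii) is (5). It says that $p_{2\tau}$ shrinks at least as much as the optimal shrinker $\sqrt{y^2-4\tau^2}$ of [25].

## VI. Conclusions

With continuation, the log-det heuristic lowers the measurement requirement of trace minimization from about $3rn$ to $1.01\,rn$. The result covers noiseless Gaussian measurements of positive semidefinite matrices with $r/n$ small. Rectangular matrices, matrix completion, a fixed smoothing parameter and a realistic iteration count remain open.

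## Appendix A: Proof of Lemma 1

Problem (6) separates over coordinates. By the envelope theorem, $e'=(M-\sum_iR_i)/4$, where, at $z=z^\tau$,
$$\tau^2R_i=z_i^2-2z_i\mu(\sigma_i,\tau)+\sigma_i^2+4\tau z_i\min(\tau/\sigma_i,1). \tag{7}$$
Drop the index. If $\sigma\le\tau$, then $z=0$ and $R=\sigma^2/\tau^2$.

If $\sigma>\tau$, put $x=\tau/\sigma$ and $w=w(z)<1$. The equation for $z$ gives
$$\sigma-z=\tau(2w-x),\qquad R=2+(2w-x)(2w-3x),\qquad \tau=\frac{x(1-w)}{w(1+x^2-2wx)}. \tag{8}$$
At the point $1/x-1$, the increasing map $t\mapsto t+2\tau w(t)$ is at least $\tau(2/x-2+2x)\ge\mu$. Hence $z\le1/x-1$, that is, $w\ge x$.

*Part (i).* Put $a=2\tau w^2<1$. Differentiation yields
$$\tau\frac{dR}{d\tau}=\frac2{1-a}\big[a(2w-x)^2-x(4w-3x)\big].$$
By (8), $a\le2wx/(1+w)\le x$. Since $x\le w$, we also have $(2w-x)^2\le w(4w-3x)$. So the derivative is nonpositive. The function $R$ is continuous at $\tau=\sigma$ and decreasing beyond it. As $\tau\to0$, we have $e(\tau)\to F(X)$ and, for $\sigma>0$, $R\to2+4w(\sigma)^2$. This proves (i).

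*Part (ii).* It suffices to show that $R\le2.017$. We may assume $\sigma>\tau$ and $k:=x/w<2/3$, since otherwise $R\le2$. With $v=1-\tau/k$, the last identity in (8) reads
$$\tau(2-k)w^2-w+v=0 .$$
Thus $v\ge w-w^2\ge0$. It follows that $k\ge\tau$, $\tau(2-k)\le3/4$ and $v\le0.2515$.

The quadratic is negative at $1$, so $w$ is its smaller root. Hence $w\le2v/(1+\sqrt{1-3v})\le1.34v$. By the arithmetic–geometric mean inequality,
$$R-2=w^2(2-k)\frac{2-3\tau-2v}{1-v}\le\frac{1.34^2\cdot1.501}{0.7485}\Big(\frac{0.503}3\Big)^3<0.017 .$$

*Parts (iii) and (iv).* Equation (8) and $x\le w$ give $0\le\sigma-z\le2\tau$. For $\sigma>\tau$, the coordinate's term in $\Psi$ is $(z-\sigma)^2-2z\tau^2/\sigma$. For $\sigma\le\tau$ it is $\sigma^2$. In both cases it lies in $[-2\tau^2,4\tau^2]$, and it vanishes when $\sigma=0$. This gives (iii). Its partial derivative in $\sigma$ is nonnegative because $z\le\sigma$, which gives (iv). ∎

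## Appendix B: Gaussian Geometry

Constants are chosen in the following order, each sufficiently small given the earlier ones:
$$\delta_1,\qquad \beta=\delta_1/8,\qquad \tau_1=c\beta,\qquad \delta_2,\qquad \delta,\qquad c_0 .$$

Let $W=\sqrt{2/n}\,G$, where $G$ is standard Gaussian in $\mathbb S$. Its spectral distribution tends to $\mathrm{sc}$, and $\|W\|_{\rm op}\to2$. For a fixed set $\mathcal S\subset\mathbb S\setminus\{0\}$, let $\omega=\sup_{H\in\mathcal S}\langle H,W\rangle/\|H\|$. We use two known results, for fixed $t>0$.

- **(G1)** If $\omega\le(1-t)\sqrt M$ with probability at least $1/2$, then $K$ misses $\mathcal S$ w.h.p. This is Gordon's escape theorem [26].
- **(G2)** If $\mathcal S$ is compact and convex, and $\omega\ge(1+t)\sqrt M$ with probability at least $1/2$, then $K$ meets $\mathcal S$ w.h.p. This is the approximate kinematic formula of [5] for a subspace and the cone generated by $\mathcal S$.

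The constants in these probabilities depend on $t$. We have replaced means by medians using Gaussian concentration. The other standard inequalities used below are in [27].

Let $\mathcal W$ be the set of $W_0\in\mathbb S$ with $\langle X,W_0\rangle=0$ and $\|W_0\|_{\rm op}\le4$ such that, for all $\tau>0$ and all $i$,
$$\lambda_i(X+\tau W_0)-\mu(\sigma_i,\tau)\le\frac{\delta\tau^2}{\max(\sigma_i,\tau)}, \tag{9}$$
with the same bound on the absolute value when $i\le r/\delta$. Call a matrix *regular* if it is within distance $3\delta\sqrt r$ of $\mathcal W$.

**Lemma 2.** We have $P(\operatorname{dist}(W,\mathcal W)>2\delta\sqrt r)\le e^{-\delta^2rn/4}$. Moreover, let $V$ be regular, let $0<\tau\le1$, and put
$$Q_V(Z,\tau)=\|Z-X\|^2-2\tau\langle Z-X,V\rangle .$$

(i) If $Z\succeq0$, $\tau(Z)\le1/2$ and $T(Z)\le3r$, then $Q_V(Z,\tau)\ge\Psi(z,\tau)-C\delta r$.

(ii) Suppose $z\in\mathbb R^n_+$ vanishes for $i>r/\delta$, with $\|z-\sigma\|\le A\tau\sqrt r$ and $\sum_{i>r}z_i\le A\tau r$. Then some $Z$ with these eigenvalues satisfies
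$$\|Z-X\|\le C_A\tau\sqrt r,\qquad Q_V(Z,\tau)\le\Psi(z,\tau)+C_A\delta\tau^2r .$$

*Proof.* Diagonalize $X$ and split $W$ into blocks $W_{11}$, $B$, $W_{22}$, where $W_{11}$ is $r\times r$. Let $W_0$ be $W$ with $W_{11}$ set to zero. The following facts hold with probability $1-o(1)$:

- $\|W_{11}\|=o(\sqrt r)$, $\|W_0\|_{\rm op}\le4$ and $\|W_{22}\|_{\rm op}=2+o(1)$.
- The top $r/\delta$ eigenvalues of $W_{22}$ are $2+o(1)$.
- For each fixed $j$, $B^\top W_{22}^jB=\big(\int x^j\,d\mathrm{sc}\big)I+o(1)$ in operator norm.

The last fact follows from the Hanson–Wright inequality and a net of size $9^r$.

Summing the resolvent series gives, uniformly in $s\ge(1+\delta)\tau$,
$$\tau^2B^\top\big(\mu(s,\tau)I-\tau W_{22}\big)^{-1}B=(\tau^2/s)(I+o(1)).$$
Take a Schur complement. The number of eigenvalues of $X+\tau W_0$ above $\mu(s,\tau)$ equals the number of positive eigenvalues of $\operatorname{diag}(\sigma_1,\dots,\sigma_r)-sI+o(\tau^2/s)$.

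The function $\mu$ is 1-Lipschitz in $s$. So the choice $s=\bar\sigma+\delta\tau^2/\bar\sigma$, with $\bar\sigma=\max(\sigma_i,\tau)$, gives (9). For the lower bound, take $s=\sigma_i-\delta\tau^2/\sigma_i$ if $\sigma_i\ge(1+2\delta)\tau$. Otherwise use interlacing with $\tau W_{22}$. Thus $\operatorname{dist}(W,\mathcal W)\le\delta\sqrt r$ with probability at least $1/2$, and Gaussian isoperimetry gives the first claim.

Now let $W_0\in\mathcal W$ be closest to $V$. Then
$$Q_{W_0}(Z,\tau)=\|Z\|^2-2\langle Z,X+\tau W_0\rangle+\|X\|^2,\qquad |Q_V-Q_{W_0}|\le6\delta\tau\sqrt r\|H\|.$$
Also $\sum_iz_i\tau^2/\max(\sigma_i,\tau)\le\tau^2r+\tau\sqrt r\|z-\sigma\|+\tau\sum_{i>r}z_i$. Von Neumann's trace inequality and (9) now give (i).

For (ii), assign $z_i$ to the $i$th eigenvector of $X+\tau W_0$. Then $Q_{W_0}\le\Psi+C_A\delta\tau^2r\le C_A\tau^2r$, since $\Psi\le\|z-\sigma\|^2$. The matrix $H$ is the sum of a matrix of rank at most $2r$ and a positive semidefinite matrix with trace at most $A\tau r$ and norm at most $A\tau\sqrt r$. Hence $\langle H,W_0\rangle\le C\sqrt r\|H\|+C_A\tau r$. These two bounds give $\|H\|\le C_A\tau\sqrt r$, and (ii) follows. ∎

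**Lemma 3.** The following statements hold w.h.p.

(i) For every nonzero $\Gamma\in K^\perp$, the spectral distribution of $\hat\Gamma=\sqrt n\,\Gamma/\|\Gamma\|$ is within $o(1)$ of $\mathrm{sc}$ in 2-Wasserstein distance. For every $k$ and every $E\in\mathbb S$ of rank at most $k$,
$$\langle\hat\Gamma,E\rangle\le\big((2+o(1))\sqrt k+C\sqrt r\big)\|E\| .$$

(ii) Every $Z\in\mathcal U$ with $\tau=\tau(Z)\ge\delta_2$ satisfies $\Psi(z,\tau)+M\tau^2\le C\delta r$.

(iii) If $e'(\tau_1)\le-\beta r$, then some feasible $X+H'$ has $\|H'\|\le C\tau_1\sqrt r$ and $\langle\nabla F(X),H'\rangle\le-\beta\tau_1r/2$.

(iv) Let $H_\perp$ be the compression of $H$ to the null space of $X$. Every $H\in K$ with $H_\perp\succeq0$ satisfies $\operatorname{tr}H_\perp\ge10^{-3}\sqrt r\|H\|$.

*Proof.* (i) The Wasserstein distance is a 1-Lipschitz function of the unit vector $\Gamma$, with median $o(1)$. Apply concentration on the sphere to a $t$-net of the unit sphere of $K^\perp$, with $t=(m/N)^{1/4}$. This proves the first claim.

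For the second, write $\Gamma=\sum_jv_jA_j$ with $\|v\|=1$. Chevet's inequality and concentration give $\langle\Gamma,E\rangle\le(2\sqrt m+\sqrt k\,\mathbb E\|G\|_{\rm op})\|E\|$ for all $v,k,E$. Also $\|\Gamma\|\ge\sqrt N-2\sqrt m$ for all $v$, and $\mathbb E\|G\|_{\rm op}=(1+o(1))\sqrt{2n}$.

(ii) Consider all $Z\succeq0$, feasible or not, with $\delta_2\le\tau\le1/2$ and $F(Z)\le F(X)+r$ that violate the claimed bound. If $W$ is regular and $C$ is large, then (3) and Lemma 2(i) give $\langle H,W\rangle/\|H\|\le(1-c\delta)\sqrt M$ for all of them. Apply (G1).

(iii) Start from $z^{\tau_1}$ and spread the additional mass $e(\tau_1)-F(z^{\tau_1})+\beta\tau_1r/4$ equally over the indices $r<i\le r/\delta$. By Lemma 1(i) and (iii), the resulting vector $z$ satisfies
$$\Psi(z,\tau_1)\le-(M+\beta r-C\delta r)\tau_1^2,\qquad F(z)\le F(X)-\tfrac34\beta\tau_1r .$$
For regular $W$, let $X+H'$ be the matrix given by Lemma 2(ii). Then $\|H'\|\le C\tau_1\sqrt r$. The arithmetic–geometric mean inequality gives $\langle H',W\rangle\ge\sqrt{M+\beta r/2}\,\|H'\|$. By (2) and the choice of $\tau_1$, we have $\langle\nabla F(X),H'\rangle\le-\beta\tau_1r/2$. Apply (G2) to the set of $H'$ with $X+H'\succeq0$ that obey the two bounds in (iii).

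(iv) The entries outside the null block of $X$ span at most $rn$ dimensions. With probability $1-o(1)$, every $H$ with $H_\perp\succeq0$ that violates the claimed bound therefore has $\langle H,W\rangle/\|H\|\le(\sqrt2+0.003+o(1))\sqrt r$. Since $\sqrt2+0.003<\sqrt{2.02}$, (G1) applies. ∎

## Appendix C: Nearly Stationary Points

For a symmetric operator $J$ on $\mathbb S$, put $D(J)=\max\{\operatorname{tr}(J^2-J),0\}$.

**Lemma 4.** Fix $u\ne0$ and $0\preceq J\preceq J_0I$. With $C$ depending only on $J_0$,
$$\mathbb E\Big[\,\big|\det(J-\Pi+\tfrac{\mathrm i}NI)\big|\ \Big|\ \Pi u\Big]\le N^C\binom Nm^{-1}e^{2D(J)} .$$

*Proof.* We first prove the bound without conditioning, for any symmetric $J$ of bounded norm. We may take $J$ diagonal. Put $t_j=J_j+\mathrm i/N$ and $P=I-\Pi$. Multiply by an orthonormal basis adapted to $K^\perp\oplus K$. Laplace expansion and the identity for complementary minors give
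$$\det(J-\Pi+\tfrac{\mathrm i}NI)=\pm\sum_{|S|=m}\pi_S\det P_{SS},\qquad \pi_S=\prod_{j\in S}t_j\prod_{j\notin S}(1-t_j).$$

Realize $P$ as the projection onto the columns of an $N\times m$ Gaussian matrix $B$. Then $(\det B_S)^2=\det P_{SS}\det(B^\top B)$, and $P$ is independent of $B^\top B$. If $|S\setminus S'|=k$, Gram–Schmidt starting with the common rows gives
$$\mathbb E(\det B_S)^2(\det B_{S'})^2=(k!)^2\prod_{j=k+1}^mj(j+2)=\frac{m!\,(m+2)!}{(k+1)(k+2)} .$$
Since $\mathbb E\det(B^\top B)^2\ge(N!/(N-m)!)^2$, it follows that
$$\mathbb E\det P_{SS}\det P_{S'S'}=c_{N,m}\int_0^1x^k(1-x)\,dx,\qquad c_{N,m}\le(m+2)^2\binom Nm^{-2}. \tag{10}$$

The sum $\sum_{S,S'}\pi_S\bar\pi_{S'}x^{|S\setminus S'|}$ is the coefficient of $\zeta_1^m\zeta_2^m$ in
$$\prod_j\Big[|1-t_j|^2+\sqrt x\big(t_j(1-\bar t_j)\zeta_1+\bar t_j(1-t_j)\zeta_2\big)+|t_j|^2\zeta_1\zeta_2\Big].$$
We bound the coefficient by the maximum modulus on $|\zeta_1|=|\zeta_2|=1$. Write $\zeta_{1,2}=e^{\mathrm i(\alpha\pm\alpha')}$, $\cos\phi=\sqrt x\cos\alpha'$ and $v_j=J_j(1-J_j)\le1/4$. With $t_j$ replaced by $J_j$, the squared modulus of the $j$th factor is
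$$1-4v_j(1-\cos\alpha\cos\phi)+4v_j^2(\cos\alpha-\cos\phi)^2=(1-4v_js_+)(1-4v_js_-),$$
where $s_\pm=\sin^2((\alpha\pm\phi)/2)$.

So this modulus is at most $e^{-2v_j(s_++s_-)}$, a number that is at least $e^{-1}$. Restoring $t_j$ changes each factor by $O(1/N)$. The product is therefore at most $Ce^{4D(J)}$. Equation (10) and the Cauchy–Schwarz inequality give the unconditional bound.

Now condition on $\Pi u$, and let $E$ be the projection onto $\operatorname{span}\{u,\Pi u\}$. Then $\Pi$ is fixed on this plane. On its orthogonal complement, $\Pi$ is a uniformly random projection $\Pi'$ of corank $m-1$.

The polynomial $t\mapsto\det(J-\Pi+\frac{\mathrm i}NI+tE)$ has degree at most two. By interpolation, it suffices to bound it at $t=k-\mathrm i/N$ for $k=2,4,6$. At these points the $2\times2$ block on the plane is real, bounded and at least $I$. Its Schur complement is $\tilde J-\Pi'+\frac{\mathrm i}NI$, where $\tilde J$ is real, symmetric and fixed by the conditioning. The operator $\tilde J\oplus0$ differs from $J$ by an operator of bounded rank and norm, so $D(\tilde J)\le D(J)+C$. Apply the unconditional bound in dimension $N-2$. ∎

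Call $(Z,\Gamma)$ a *certified pair* if
$$Z\in\mathcal U,\qquad \Gamma\in K^\perp,\qquad S:=\nabla F(Z)-\Gamma\succeq0,\qquad \langle S,Z\rangle\le\gamma .$$
If $\tau=\tau(Z)>0$, define $\theta\in(0,\infty]$ by
$$\theta=\sqrt{\frac{N-m}m}\,\frac{\|H\|}{\|\Gamma\|},\qquad\text{so that}\qquad \frac{\|\Gamma\|}{\sqrt n}=(1+o(1))\frac\tau\theta. \tag{11}$$
Since $\Gamma\preceq I$, Lemma 3(i) gives
$$\theta\ge(2-o(1))\tau. \tag{12}$$
Put $\theta_0=0.9995$.

**Lemma 5.** W.h.p., the matrix $(H+\theta\Gamma)/\tau$ is regular for every certified pair with $\tau\ge\delta_2$ and $\theta\le\theta_0$.

*Proof.* Constants in this proof may depend on $\delta_2$. We bound the probability that Lemma 3(i) holds and some pair violates the claim.

*Step 1: A deterministic set of candidates.* Round $\tau$ and $\theta$ down to a grid of relative mesh $N^{-3}$. There are $N^{O(1)}$ grid points. Fix one, and let $\tau,\theta$ denote the rounded values from now on.

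For a violating pair put $Y_0=Z+\theta\Gamma$. The gradient of (4) at $Z$, with $Y=Y_0$, is $S$. Strong convexity gives $\|p_\theta(Y_0)-Z\|\le C\sqrt\gamma$. Since $\Pi(Y_0-X)=H$, we have
$$\|p_\theta(Y_0)-X-\Pi(Y_0-X)\|\le\rho/N,\qquad \rho:=N^{-30}. \tag{13}$$

Collect all matrices $Y_0$ that arise in this way from any subspace satisfying Lemma 3(i). Let $\mathcal B$ be the open $N^{-20}$-neighborhood of this collection. It is a deterministic set. For $Y\in\mathcal B$, put $Z_Y=p_\theta(Y)$, $g=Y-Z_Y$ and $u=Y-X$. The following properties hold.

- **(B1)** $\|Z_Y-X\|^2=(1+O(N^{-2}))M\tau^2$, $\|u\|^2=(1+O(N^{-2}))\,2N\tau^2/n$ and $T(Z_Y)\le4r$.
- **(B2)** The spectral distribution of $g/\tau$ is within $o(1)$ of $\mathrm{sc}$. For fixed $b>0$, at most $Cr/b^2$ of its eigenvalues exceed $2+b$.
- **(B3)** $\operatorname{dist}(u/\tau,\mathcal W)>2\delta\sqrt r$.

*Step 2: A volume bound.* Let $s=N^4\rho$. Multiply $p_\theta$ by a smooth increasing cutoff on $[\theta,\theta+s]$. This gives a function $\tilde p$ that equals $p_\theta$ outside that interval and satisfies $0\le\tilde p'\le J_0$ and $|\tilde p''|\le C/s$, where $J_0$ is a constant.

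Let $J(Y)$ be the derivative of $Y\mapsto\tilde p(Y)$. By the Daleckii–Krein formulas, it is symmetric and $C/s$-Lipschitz in $Y$. Its eigenvalues are the divided differences
$$J_{ij}=\frac{\tilde p(y_i)-\tilde p(y_j)}{y_i-y_j},\qquad i\le j,$$
where the $y_i$ are the eigenvalues of $Y$. At ties these are read as derivatives.

Call $[\theta-N^{10}\r,\theta+N^{10}\r]$ the *window*. Let $V(Y)$ be the space of symmetric matrices supported on the eigenvectors of $Y$ whose eigenvalues lie in the window. Let $d(Y)=\dim V(Y)$.

Put $\Phi(Y)=\tilde p(Y)-X-\Pi u$ and $\mathcal H(Y)=J(Y)-\Pi+\frac{\mathrm i}NI$. Given a violating pair, consider the ellipsoid
$$\mathcal E=\{Y:\|\mathcal H(Y_0)(Y-Y_0)\|\le\r\}.$$
Its volume is $v_\rho/|\det\mathcal H(Y_0)|$, where $v_\rho$ is the volume of a ball of radius $\rho$. On $\mathcal E$ we have $\|Y-Y_0\|\le N\rho$. Hence $\mathcal E\subset\mathcal B$, and $J(Y)$ differs from $J(Y_0)$ by at most $N^{-2}$ in operator norm. It follows that
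$$|\det\mathcal H(Y)|\ge\tfrac14|\det\mathcal H(Y_0)|,\qquad \|\Phi(Y)-\Phi(Y_0)\|\le(1+1/N)\rho .$$

The matrix $p_\theta(Y_0)-\tilde p(Y_0)$ has norm at most $N^5\rho$. Its range is spanned by orthonormal eigenvectors $v$ with $\|(Y-\theta I)v\|\le2s$. Each such $v$ has a component of norm at most $2N^{-6}$ outside the window eigenspace of $Y$. So this matrix is within $CN^{-6}\sqrt n\,s\le\rho/N$ of $V(Y)$.

Cover the ball of radius $N^5\rho$ in $V(Y)$ by $N^{7d(Y)}$ balls of radius $\rho/N$. By (13), for $Y\in\mathcal E$ the vector $\Pi u$ lies in a union $\mathcal T(Y)$ of $N^{7d(Y)}$ balls of radius $(1+4/N)\rho$. This union depends only on $Y$, and it lies within $N^{-20}$ of $Z_Y-X$. The indicator of our event is therefore at most
$$\frac4{v_\rho}\int_{\mathcal B}\mathbf 1\{\Pi u\in\mathcal T(Y)\}\,|\det\mathcal H(Y)|\,dY. \tag{14}$$

*Step 3: Reduction to a Gaussian integral.* For fixed $u$, the vector $\Pi u$ lies on the sphere with diameter $[0,u]$. The ratio $x=\|\Pi u\|^2/\|u\|^2$ has the beta law with parameters $(N-m)/2$ and $m/2$. So the surface density of $\Pi u$ is
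$$\frac{2\,x^{(1-m)/2}(1-x)^{(1+m-N)/2}}{\mathrm B\big(\frac{N-m}2,\frac m2\big)\,|S^{N-2}|\,\|u\|^{N-1}},$$
where $|S^{N-2}|$ is the area of the unit sphere.

On $\mathcal T(Y)$, (B1) gives $x=(1+O(N^{-2}))m/N$. By Stirling's formula and (B1), the surface density there is at most $N^C\binom Nm\varphi(Y)$, where $\varphi$ is the density of $X+\tau W$.

By convexity, the part of a sphere inside a ball has area at most that of the ball's boundary. For our balls this is at most $CNv_\rho/\rho$. Take expectations in (14) and apply Lemma 4. The binomial coefficients cancel, so our event has probability at most
$$N^C\int_{\mathcal B}N^{7d(Y)}e^{2D(J(Y))}\varphi(Y)\,dY. \tag{15}$$
By (B3) and Lemma 2, $\int_{\mathcal B}\varphi\le e^{-\delta^2rn/4}$. By Cauchy–Schwarz, it remains to show that
$$\int_{\mathcal B}N^{14d}e^{4D}\varphi\le e^{\delta^2rn/8}. \tag{16}$$

*Step 4: Large eigenvalues.* Fix a small $b>0$, and then a much smaller $a>0$. Call an index $i$ *active* if $y_i>\theta$, and *large* if $y_i>\theta+a$. Let $z_i=p_\theta(y_i)$ and $g_i=y_i-z_i$.

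By (B1), at most $Cr/t^2$ of the $z_i$ exceed any fixed $t\in(0,1)$. By (5), there are thus at most $Cr/a^2$ large indices. An active index with $z_i\le t$ has $g_i\ge\theta/(1+t)$. Since $t$ is arbitrary, (12) and (B2) show that there are $o(n)$ active indices.

Fix a large $i$. For inactive $j$ we have $y_j=g_j$ and $J_{ij}=z_i/(y_i-g_j)$. Put $\mathcal G=\int(y_i-\tau x)^{-1}d\mathrm{sc}(x)$. Then (B2) and the Stieltjes transform of the semicircle law give
$$\frac1n\sum_{j\text{ inactive}}(J_{ij}^2-J_{ij})=z_i\mathcal G\,\Big(\frac{z_i}{\sqrt{y_i^2-4\tau^2}}-1\Big)+o(1)\le o(1).$$
The last inequality uses (5) and (12). There are $o(rn)$ pairs consisting of a large index and an active one. Hence the pairs that involve a large index contribute at most $o(rn)$ to $\operatorname{tr}(J^2-J)$.

*Step 5: Eigenvalues near the threshold.* Let $\xi=\xi_1+\xi_2$, where
$$\xi_1(y)=J_0e^{4J_0^2}\min\{(y-\theta)_+,a\}.$$
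The continuous function $\xi_2$ is zero to the left of the window, has slope $N^{15}$ on it, and is constant to its right. Thus $\xi_2\le2N^{-5}$.

The map $Y\mapsto Y+\xi(Y)$ is a bi-Lipschitz bijection of $\mathbb S$. Let $\xi_{ij}\ge0$ be the divided differences of $\xi$. A change of variables gives $\int\Lambda\varphi=1$, where
$$\log\Lambda=\sum_{i\le j}\log(1+\xi_{ij})-\frac n{2\tau^2}\Big(\langle u,\xi(Y)\rangle+\tfrac12\|\xi(Y)\|^2\Big). \tag{17}$$

On $\mathcal B$, (5) and (B1) give $\sum_i\xi_1(y_i)\le Cr$, and so $\|\xi_1(Y)\|^2\le Car$. Let $\mathcal I$ be the set of active indices with $y_i\le(2+b)\tau$. Any other active index has $g_i>(2+b/2)\tau$ or $z_i>b\tau/2$, so there are at most $Cr/b^2$ of them. Write $u=(Z_Y-X)+g$. The term subtracted in (17) is then at most
$$\frac n\tau(1+b/2)\sum_{i\in\mathcal I}\xi_1(y_i)+Crn\big(\sqrt a+a/b^2+o(1)\big).$$

Call a pair *distant* if one index lies in $\mathcal I$ and the other has $y_j\le(2-b)\tau$. Since $\int(2-x)^{-1}d\mathrm{sc}=1$, (B2) shows that the distant pairs contribute at least
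$$\frac n\tau\big(1-C\sqrt b-Ca/b-o(1)\big)\sum_{i\in\mathcal I}\xi_1(y_i)$$
to the sum in (17). This cancels the leading part of the subtracted term.

Next take a pair with no large index and with $J_{ij}>1$. It is not distant, because $a$ is much smaller than $b$. It also has $\xi_{ij}\ge e^{4J_0^2}$. This is clear if both indices are active. If only $i$ is active, it follows from $\tilde p(y_i)\le J_0(y_i-\theta)$.

Finally, the $d$ pairs with both eigenvalues in the window are not distant. Each has $\log(1+\xi_{ij})\ge14\log N+4J_0^2$.

Combining these bounds with Step 4 gives, almost everywhere on $\mathcal B$,
$$14d\log N+4D\le\log\Lambda+Crn\big(\sqrt b+\sqrt a+a/b^2+o(1)\big).$$
Choose $b$, then $a$, then $c_0$ so that the last term is at most $\delta^2rn/8$. This proves (16).

Summing (15) over the grid gives $N^Ce^{-\delta^2rn/16}\le Ce^{-cm}$, because $n\le m\le2.02rn$. ∎

## Appendix D: Proofs of Theorems 1 and 2

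*Proof of Theorem 2.* We work on the events of Lemmas 3 and 5. Let $Z\in\mathcal U$ and $\tau=\tau(Z)$. If $\tau\ge\delta_2$, Lemma 3(ii) and strong convexity in (6) give
$$F(Z)\ge e(\tau)+c\|z-z^\tau\|^2/\tau-C\delta r/\delta_2. \tag{18}$$
This proves part (i).

For part (ii), let $\Delta(Z)\le\gamma$. By Lemma 3(i), $K^\perp$ contains no nonzero positive semidefinite matrix. By separation, $K$ contains a positive definite matrix, so Slater's condition holds. Duality for the program that defines $\Delta(Z)$ now gives a certified pair $(Z,\Gamma)$. There are three cases.

*Case 1: $\tau<\delta_2$.* Suppose that $e'(\tau_1)\le-\beta r$, and take $H'$ from Lemma 3(iii). Since $H_\perp\succeq0$, we have $\langle\nabla F(X),H\rangle\ge-\sqrt r\|H\|$. Hence
$$\langle\nabla F(Z),H'-H\rangle\le-\beta\tau_1r/2+C\delta_2r<-\gamma ,$$
which is a contradiction.

So $e'(\tau_1)>-\beta r$, and Lemma 1(i) gives $e_*\ge F(X)-\tau_1r-\beta r/2$. By (2), $F(Z)\le F(X)+\gamma+\|H\|^2/2$. Together these give $F(Z)\le e_*+\delta_1r/2$.

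*Case 2: $\tau\ge\delta_2$ and $\theta>\theta_0$.* We show that this case cannot occur. Let $\mathcal I=\{i:z_i\ge\sqrt\gamma\}$. In an eigenbasis of $Z$ we have $\sum_{i\in\mathcal I}S_{ii}\le\sqrt\gamma$. By Lemma 3(i) and (11), every $\mathcal I'\subset\mathcal I$ satisfies
$$\Big(\sum_{i\in\mathcal I'}w(z_i)^2\Big)^{1/2}\le\frac\tau{\theta_0}\Big((2+o(1))\sqrt{|\mathcal I'|}+C\sqrt r\Big). \tag{19}$$
Since $2\tau/\theta_0<0.9994$, at most $Cr$ indices in $\mathcal I$ have $z_i\le10^{-4}$. Since $\|H\|^2\le Cr$, at most $Cr$ indices have $z_i>10^{-4}$. Thus $|\mathcal I|\le Cr$.

Equation (18) and Lemma 1(iii) now give
$$0.004\,\tau r\le F(z)-F(z^\tau)\le\|z-z^\tau\|_1\le Cr\sqrt{\delta_1\tau}+n\sqrt\gamma .$$
Hence $\tau\le C\delta_1$.

By (19), $\sum_{\mathcal I}w(z_i)^2\le C\tau^2r$. So at most $C\tau^2r$ indices in $\mathcal I$ have $z_i\le1$. Since $\|z-\sigma\|^2\le M\tau^2$, at most $C\tau^2r$ indices in $\mathcal I$ have $\sigma_i<1/2$.

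Every term of $\Psi$ is at least $-4\tau^2$ and at least $-4\tau z_i$. A term with $\sigma_i\ge1/2$ is at least $-2\tau^2-4\tau^4$, and there are at most $r$ such terms. Therefore
$$\Psi(z,\tau)\ge-(2+C\delta_1^2)\tau^2r-o(r).$$
This contradicts Lemma 3(ii), because $M\ge2.02r$ and $\delta$ is much smaller than $\delta_2^2$.

*Case 3: $\tau\ge\delta_2$ and $\theta\le\theta_0$.* Here the constants in $O(\cdot)$ may depend on $\delta_2$. By Lemma 5, $V=(H+\theta\Gamma)/\tau$ is regular. Since $H\perp\Gamma$, we have $Q_V(Z,t)=M\tau^2-2M\tau t$. Lemma 2(i) gives
$$\Psi(z,t)\le M\tau^2-2M\tau t+O(\delta r),\qquad 0<t\le1. \tag{20}$$

The convex function $F+Q_V(\cdot,\tau)/(2\theta)$ has gradient $S$ at $Z$. So $Z$ minimizes it over the cone to within $\gamma$. Put $z_i^\circ=p_\theta(\mu(\sigma_i,\tau))$ for $i\le r$, and $z_i^\circ=0$ otherwise. Comparison with the matrix from Lemma 2(ii) gives
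$$F(z)-\frac{M\tau^2}{2\theta}\le F(z^\circ)+\frac{\Psi(z^\circ,\tau)}{2\theta}+O(\delta r). \tag{21}$$
Use strong convexity for $i\le r$, and $\log(1+z)\ge z-z^2/2$ for $i>r$. With $T=T(Z)$, we obtain
$$\frac{-M\tau^2-\Psi(z,\tau)}{2\theta}+c\|z-z^\circ\|^2+\Big(1-\frac{2\tau}\theta\Big)T\le O(\delta r).$$
By (20), (12) and (3), each of the three terms is at least $-O(\delta r)$. Hence each is $O(\delta r)$ in absolute value.

Near $t=\tau$, the derivative $\partial_t\Psi(z,t)$ is Lipschitz with constant $O(r)$. Applying (20) at $t=\tau\pm\sqrt\delta$ therefore gives
$$2\sum_{i\le r}z_i\min(\tau/\sigma_i,1)+2T=M\tau+O(\sqrt\delta\,r). \tag{22}$$
By (12) and Lemma 1(iii), $z_i^\circ\le\sigma_i+o(1)$. So (22) yields
$$T\ge(M-2r)\tau/2-O(\sqrt\delta\,r)\ge0.005\,\delta_2r .$$
It follows that $\theta=2\tau+O(\delta)$ and $\|z-z^\tau\|^2=O(\delta r)$. Consequently,
$$-M\tau^2=\Psi(z^\tau,\tau)-4\tau T+O(\sqrt\delta\,r).$$
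Eliminate $T$ using (22), and compare with (7). This gives $e'(\tau)=O(\sqrt\delta\,r)$. By convexity, $e(\tau)\le e_*+O(\sqrt\delta\,r)$.

Finally, (21) gives $F(Z)\le e(\tau)+O(\delta r)$. Part (ii) follows for small $\delta$. ∎

*Proof of Theorem 1.* Take $C_0=1/\delta_1$. Apply Theorem 2 to $X/\epsilon$ for $\epsilon=\epsilon_0,q\epsilon_0,\dots$, up to the first value with $\sigma_{\min}/\epsilon\ge10^4$. There are at most $CL$ such values. A union bound, which also includes Lemma 3(iv), gives the stated probability. Within each stage we rescale to $\epsilon=1$.

By Theorem 2(i) and Lemma 1(ii), every point of $\mathcal U$ has $\tau\le0.4992$. Consider a feasible segment that starts in $\mathcal U$ and on which $F\le e_*+\delta_1r$. It cannot reach $\tau=0.4994$, so it stays in $\mathcal U$.

In the first stage, $\operatorname{tr}X\le\delta_1r$ and $e_*\ge0$. Since $F\le\operatorname{tr}$, the segment from $X$ to the trace minimizer lies in $\mathcal U$.

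Suppose that a stage starts in $\mathcal U$. By Sec. IV, all its iterates stay there. On $\mathcal U$ we have $F(X)-2r\le F\le F(X)+r$, and every step but the last lowers $F$ by more than $\gamma$. So the stage has at most $3r/\gamma+1\le n^{131}$ steps. By Theorem 2(ii), it ends with $F(Z)\le e_*+\delta_1r/2$.

Passing to the next stage divides $Z$ and $X$ by $q$. By (3), this raises $F$ by at most $4r(1/q-1)$. By Lemma 1(iv), it does not lower $e_*$. With $1/q=1+\delta_1/8$, the next stage therefore also starts in its set $\mathcal U$.

Consider the stage in which the rescaled $\sigma_{\min}$ first reaches $10^4$. There $e'(0)\ge0.004r$, so Theorem 2(i) gives $\tau(Z)\le500\delta_1$ on $\mathcal U$. Let $X+H'$ be feasible with $H'\ne0$. For $Z\in\mathcal U$, Lemma 3(iv) and the Lipschitz property of $\nabla F$ give
$$\langle\nabla F(Z),H'\rangle\ge\big(10^{-3}\sqrt r-10^{-4}\sqrt r-\|Z-X\|\big)\|H'\|>0 .$$
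Thus the next iterate is exactly $X$. The same inequality holds with $Z=X$ for every smaller $\epsilon$, so all later iterates equal $X$. ∎
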